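# Packet-Loss Tolerance of Periodic Event-Triggered Control at an Exponential Rate: A Fast-Sampling Formula and a Sharp Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) with a zero-order hold is known to retain a prescribed convergence rate under $m$ successive packet losses if the sampling period $h$ keeps $(m+1)h$ below a constant. We ask how large any trigger mechanism can make this constant, for Lipschitz dynamics and feedback and an exponential rate $\rho$. If the convergence criterion may be delayed by an arbitrary constant time, the fast-sampling limit is determined exactly for all but countably many $\rho$. It is the Lebesgue measure of a set of hold times after which a non-monotonic Lyapunov function has decreased enough. If the linearized plant is not Hurwitz, the limit is at most $s^*/\rho$, where $s^*=1.2784\ldots$ solves $s=1+e^{-s}$, and this constant is optimal. Planar examples show that, at fast sampling, pausing between retransmissions can outperform immediate retransmission by an arbitrarily large factor.

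## I. Introduction

A networked control system has to meet its performance goals although some packets never arrive. In periodic event-triggered control (PETC) [3], the sensor decides at each multiple of a sampling period $h$ whether to transmit. The number of losses that the loop survives depends on both $h$ and the trigger rule.

Proskurnikov and Mazo [2] designed PETC with a known convergence rate for nonlinear systems. Hertneck, Linsenmayer and Allgöwer [1] combined their estimates with non-monotonic Lyapunov functions, following the linear design in [4]. They showed that a fraction $\sigma$ of the continuous-time rate is retained under $m$ successive losses if

$$(m+1)h\le H \tag{1}$$

for an explicit constant $H$. This is a lower bound on the maximum admissible sampling period ($\sigma$-MASP). The same constant is used in [5], and other sufficient conditions on the number of successive losses are given in [6], [7].

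Limitations are known for related questions, such as critical loss probabilities [8], controllability under dropouts [9] and the $\ell_2$ gain of event-triggered control [10]. To our knowledge, the best possible constant in (1) has not been determined. In [1], the constant comes from the analysis of periodic triggering, which leaves open whether another trigger rule permits a larger one.

We study this question for Lipschitz loops with a zero-order hold (ZOH) and an exponential rate $\rho$, allowing every causal trigger mechanism. There are three results.

1. If the criterion of [1] is relaxed to allow any constant time shift, the largest tolerable value of $mh$ as $h\to0$ is a Lebesgue measure $C(\rho)$, for all but countably many $\rho$ (Theorem 1). The upper bound also applies to the original criterion.
2. If the linearized plant is not Hurwitz, no feedback and trigger in this class make (1) sufficient with $H>s^*/\rho$. The constant $s^*$ cannot be lowered (Theorem 2).
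3. Even under the original criterion, the $\sigma$-MASP for large $m$ can exceed by an arbitrary factor what periodic triggering or immediate retransmission permits (Theorem 3).

Several tools have precedents. Testing a Lyapunov function against an exponentially decaying reference is familiar from self-triggered control [11], and converse Lyapunov theorems for stabilization by switching appear in [12]. Taking a minimum of iterates of a monotone operator is a standard device of nonlinear Perron–Frobenius theory [13]. Lemma 1 is a sharp two-term relative of the Turán–Nazarov inequality [14]. The proofs below do not depend on these works.

Section II states the problem, and Section III collects basic results. Sections IV and V contain the main results and the examples, and Section VI concludes. Two longer proofs are in the Appendix.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. The class $\mathcal U$ consists of all globally Lipschitz $U:\mathbb R^n\to\mathbb R$ with $U(0)=0$ and $\inf_{x\ne0}U(x)/\|x\|>0$. For $\lambda\in\mathbb C$, let $\varphi_\lambda(t)=\int_0^te^{\lambda r}dr$. The number $s^*=1.2784\ldots$ is the solution of $s=1+e^{-s}$.

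## II. Problem Setup

### A. Plant and Controller

We consider

$$\dot x=f(x,u),\qquad u(t)=\kappa(x(\tau_k))\quad\text{for }\tau_k\le t<\tau_{k+1}, \tag{2}$$

where $0=\tau_0<\tau_1<\dots$ are the times at which packets are received. The initial state $x_0$ lies in a level set $\mathcal X_c=\{x:V(x)\le c\}$, $c>0$, of a differentiable function $V$.

**Assumption 1.** The maps $f$ and $\kappa$ are globally Lipschitz, with $f(0,0)=0$ and $\kappa(0)=0$. The function $v=\sqrt V$ belongs to $\mathcal U$, and $V'(x)f(x,\kappa(x))\le-KV(x)$ on $\mathcal X_c$ for some $K>0$.

This is the exponential case considered in [1, Remark 3]. For $\sigma\in(0,1)$, the target rate is $\rho=\sigma K/2$. The decrease condition only explains this choice of $\rho$ and is not used in the proofs.

### B. Network and Trigger Mechanisms

A *trigger mechanism* decides at each time in $h\mathbb N$ whether to send the current state. It may use the model and all past information.

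**Assumption 2** (cf. [1]). At most $m$ successive packets are lost, and each reception is acknowledged.

As in [1, Algorithm 1], the count refers to packets, so a sampling time without a transmission does not reset it. A mechanism is *persistent* if every lost packet is followed by a transmission at the next sampling time. Periodic triggering is persistent.

### C. Convergence Criterion and Objective

The pair $(h,m)$ is *admissible with shift* $\Delta\ge0$ if some mechanism guarantees

$$V(x(t+\Delta))\le e^{-2\rho t}V(x_0)\qquad\text{for all }t\ge0, \tag{3}$$

for all $x_0\in\mathcal X_c$ and all loss patterns allowed by Assumption 2. The criterion of [1] is (3) with $\Delta=(m+1)h$.

We take the $\sigma$-MASP $h^*(m)$ to be the supremum of all $\bar h$ such that every $h<\bar h$ is admissible with shift $(m+1)h$. If (1) is sufficient for this criterion, then $H\le(m+1)h^*(m)$ for every $m$.

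For a fixed shift, let $m^*(h,\Delta)$ be the supremum of the admissible $m$, or $-1$ if there is none. Our objective is to determine $h\,m^*(h,\Delta)$ as $h\to0$ and to bound $(m+1)h^*(m)$ from above.

## III. Basic Results

### A. Safe Hold Times

Let $\Phi(t,x)$ solve $\dot y=f(y,\kappa(x))$, $y(0)=x$. By Gronwall's inequality, each $T$ has a constant $L_T$ such that, for $t,t'\in[0,T]$,

$$\|\Phi(t,x)-\Phi(t,x')\|\le L_T\|x-x'\|,\qquad \|\Phi(t,x)-\Phi(t',x)\|\le L_T|t-t'|\,\|x\|. \tag{4}$$

For $U\in\mathcal U$, define the set of *safe hold times*

$$E^{\rho}_{U,T}(x)=\{t\in[0,T]:U(\Phi(t,x))\le e^{-\rho t}U(x)\}.$$

This set need not be an interval, because $U$ may rise and fall during a hold. With $\mathcal K_U=\{x:U(x)\le\max_{\mathcal X_c}U\}$, let

$$C(\rho)=\sup_{U\in\mathcal U,\;T>0}\ \inf_{x\in\mathcal K_U}\big|E^\rho_{U,T}(x)\big|\in[0,\infty]. \tag{5}$$

The function $C$ is nonincreasing. Its one-sided limits $C(\rho^+)\le C(\rho^-)$ therefore agree for all but countably many $\rho$.

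### B. A Bound from the Linearization

If $f$ is differentiable at the origin, we denote its partial derivatives there by $A$ and $B$.

**Proposition 1.** Let Assumption 1 hold, and let $f$ be differentiable at the origin. Let $\mathcal N\not\equiv0$ be a seminorm on $\mathbb R^n$, and let $H<C(\rho)$. Then there are $y_0$ and $\bar u$ with $\mathcal N(y_0)>0$ such that the solution of $\dot y=Ay+B\bar u$, $y(0)=y_0$, satisfies

$$\big|\{t\ge0:\mathcal N(y(t))\le e^{-\rho t}\mathcal N(y_0)\}\big|\ge H.$$

If $\kappa$ is linear, one can take $\bar u=\kappa(y_0)$.

*Proof.* Choose $U,T$ for which the infimum in (5) exceeds $H$, and let $s=\limsup_{x\to0}\mathcal N(x)/U(x)\in(0,\infty)$. Take $x_j\to0$ along which this ratio tends to $s$. After passing to a subsequence, $x_j/\|x_j\|\to y_0$ and $\kappa(x_j)/\|x_j\|\to\bar u$. Then $U(x_j)/\|x_j\|\to\mathcal N(y_0)/s$, so $\mathcal N(y_0)>0$. Differentiability and Gronwall's inequality give $\Phi(t,x_j)/\|x_j\|\to y(t)$.

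By the reverse Fatou lemma, the times that lie in infinitely many sets $E^\rho_{U,T}(x_j)$ have measure at least $H$. For such a time and the corresponding indices,

$$\mathcal N(\Phi(t,x_j))\le(s+o(1))\,U(\Phi(t,x_j))\le(s+o(1))\,e^{-\rho t}U(x_j).$$

Divide by $\|x_j\|$ and pass to the limit. ∎

### C. A Sharp Estimate for a Single Mode

Under a constant input, an oscillating mode can enter a shrinking disc many times, even infinitely often. The next lemma bounds the total time spent inside.

**Lemma 1.** Let $\lambda,\zeta\in\mathbb C$ and $E=\{t>0:|1-\zeta\varphi_\lambda(t)|\le e^{-t}\}$.

(a) If $\lambda>-1$ is real, then $|E|$ is at most the positive solution of $\varphi_\lambda(t)=1+e^{-t}$.

(b) If $\operatorname{Re}\lambda\ge0$, then $|E|\le s^*$.

*Proof.* See Appendix A. ∎

## IV. Main Results

### A. The Loss Tolerance at Fast Sampling

Usual trigger rules transmit when a decrease condition is about to fail. Algorithm 1 transmits whenever the condition holds and is silent otherwise. The network therefore never has a packet to deliver at an unsafe time.

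**Algorithm 1.** Trigger mechanism at $z\in\mathbb N_0$, for a given $U\in\mathcal U$.

1. If $z=0$, send $x_0$, which is received, and set $t^{\rm ref}\leftarrow0$, $U^{\rm ref}\leftarrow U(x_0)$.
2. If $z>0$ and $U(x(zh))\le e^{-\rho(zh-t^{\rm ref})}U^{\rm ref}$, send $x(zh)$. If it is acknowledged, set $t^{\rm ref}\leftarrow zh$, $U^{\rm ref}\leftarrow U(x(zh))$.
3. Otherwise, do not send.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) For every $H<C(\rho^+)$ there are $U\in\mathcal U$, $\Delta\ge0$ and $h_0>0$ such that Algorithm 1 guarantees (3) whenever $h\le h_0$ and $(m+1)h\le H$. The held state also decays exponentially.

(b) For every $\Delta\ge0$, we have $\limsup_{h\to0}h\,m^*(h,\Delta)\le C(\rho^-)$.

In particular, if $C$ is continuous at $\rho$, then

$$\sup_\Delta\,\liminf_{h\to0}h\,m^*(h,\Delta)=\sup_\Delta\,\limsup_{h\to0}h\,m^*(h,\Delta)=C(\rho).$$

*Proof.* See Appendix B. ∎

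**Corollary 1.** Under the same assumptions, $\limsup_{m\to\infty}(m+1)h^*(m)\le C(\rho^-)$.

*Proof.* Let $H>0$ be below the left-hand side. Then $h=H/(m+1)$ is admissible with the fixed shift $H$ for infinitely many $m$. Apply Theorem 1(b). ∎

**Remark 1.** Algorithm 1 does not try to save packets. If the model is available online, it suffices to use the last $m+1$ sampling times in $(\tau_k,\tau_k+T+1]$ that would pass its test, with $T$ from Appendix B. The proof of Theorem 1(a) is unchanged.

### B. An Upper Bound for All Feedbacks and Triggers

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $f$ be differentiable at the origin. Suppose that $A$ has an eigenvalue $\lambda$ with real part $a>-\rho$. Then

$$\limsup_{m\to\infty}\,(m+1)h^*(m)\le C(\rho^-)\le\frac{s^*}{\min\{\rho,\rho+a\}}. \tag{6}$$

In particular, the bound $s^*/\rho=2s^*/(\sigma K)$ holds whenever $A$ is not Hurwitz. If $\lambda=a$ is real, the right-hand side of (6) can be replaced by the positive solution $H_a$ of

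$$\rho\,\varphi_a(H_a)=1+e^{-\rho H_a}. \tag{7}$$

Conversely, let $\rho>0$, $a>-\rho$ and $H<H_a$. Then there are a scalar linear loop with $A=a$ and a value $\sigma<1$ with $\sigma K=2\rho$ for which (1) is sufficient for all $m$. Thus $H_a$ is optimal, and so is the constant $s^*=\rho H_0$.

*Proof.* Let $w^*A=\lambda w^*$ with $w\ne0$, and apply Proposition 1 with $\mathcal N(x)=|w^*x|$. The function $z(t)=w^*y(t)/w^*y_0$ satisfies $z(0)=1$ and $\ddot z=\lambda\dot z$. Hence $z=1-\zeta\varphi_\lambda$ for some $\zeta$, and it suffices to bound the measure of $\{t>0:|z(t)|\le e^{-\rho t}\}$.

After rescaling time, Lemma 1 gives the bound $H_a$ for real $\lambda$ and the bound $s^*/\rho$ for $a\ge0$. If $a<0$, then $e^{-\lambda t}z(t)=1-\tilde\zeta\varphi_{-\lambda}(t)$ for some $\tilde\zeta$. The condition becomes $|1-\tilde\zeta\varphi_{-\lambda}(t)|\le e^{-(\rho+a)t}$, and Lemma 1(b) gives $s^*/(\rho+a)$. These bounds on $C(\rho)$ are continuous in $\rho$, so they also bound $C(\rho^-)$. Corollary 1 completes (6).

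For the converse, take $\dot x=ax+u$, $\kappa(x)=-(a+k)x$ and $V(x)=x^2$, with $k>\rho$. Then $K=2k$, $\sigma=\rho/k$ and $\Phi(t,x)=(1-k\varphi_a(t))x$. For all $t\ge0$,

$$1-k\varphi_a(t)\le1-\rho\varphi_{-\rho}(t)=e^{-\rho t}.$$

If $k$ is close to $\rho$, then (7) also gives $1-k\varphi_a(t)\ge-e^{-\rho t}$ on $[0,H]$. Under (1), periodic triggering holds each input for at most $H$, so (3) holds with every shift. ∎

**Remark 2.** The bounds on $h^*(m)$ in Theorem 2 need $f$ and $\kappa$ to be Lipschitz only near the origin. For a fixed shift and small $c$, Gronwall's inequality on $[0,\Delta]$ and (3) keep all solutions near the origin. The data can then be modified elsewhere, and the bounds do not depend on $c$.

**Remark 3.** A less reliable network might only exclude losses at $m+1$ successive *sampling times*. It allows every loss pattern of Assumption 2, so all upper bounds remain valid. The guarantees for Algorithm 1 do rely on counting packets.

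## V. Examples

### A. The Pendulum

The pendulum in [1] has the eigenvalue $a=\sqrt{0.1}$, and (1) is certified there with $H=2.77\cdot10^{-5}$ for $\sigma=0.35$. Its Lyapunov function permits $K=1.28$, which gives $\rho=0.224$. Equation (7) yields $H_a<3.53$. By Remark 2, no locally Lipschitz feedback and no trigger mechanism can raise $H$ to $3.53$ at this rate.

### B. The Benefit of Pausing

Identify $\mathbb R^2$ with $\mathbb C$, and fix $\sigma\in(0,1)$. For $\alpha\in\{0,2/5\}$ and $\beta>0$, set $\nu=-\alpha+i\beta$ and $\psi=\arctan((1/\sigma-\alpha)/\beta)$. Consider

$$\dot x=2\nu x+u,\qquad\kappa(x)=-\nu(1-i\tan\psi)x,\qquad V(x)=|x|^2. \tag{8}$$

The closed-loop eigenvalue $\nu(1+i\tan\psi)$ has real part $-1/\sigma$. Assumption 1 thus holds with $K=2/\sigma$, and $\rho=1$. The open-loop decay rate is $2\alpha<1$, so feedback is needed to reach the target rate.

**Theorem 3.** Let Assumption 2 hold for the loop (8).

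(a) For all sufficiently small $h$, a persistent mechanism can guarantee (3), with any shift, only if $mh<\pi/\beta$.

(b) For $\alpha=0$, the function $C$ is continuous, and $C(1)\to\ln2$ as $\beta\to\infty$.

(c) For $\alpha=2/5$ and sufficiently large $\beta$, Algorithm 1 with $U(x)=|x|$ guarantees (3) with $\Delta=(m+1)h$ whenever $(m+1)h\le0.14$ and $h$ is sufficiently small.

The thresholds for $h$ depend on the loop but not on $m$. Hence, for $\alpha=2/5$, the ratio of $h^*(m)$ to its counterpart for persistent mechanisms has lower limit at least $0.14\,\beta/\pi$ as $m\to\infty$.

*Proof.* Integration gives $\Phi(t,x)=e^{\nu t}\cosh(\nu t+i\psi)\,x/\cos\psi$. Thus $e^t|\Phi(t,x)|=R(t)|x|$, where

$$R(t)^2=e^{2(1-\alpha)t}\,\frac{\sinh^2\alpha t+\cos^2(\beta t+\psi)}{\cos^2\psi}. \tag{9}$$

(a) We have $R(t)\ge e^{(1-\alpha)t}|\cos(\beta t+\psi)|/\cos\psi$. So $R$ is unbounded, and there are $\eta,h_0>0$ such that $R\ge1+\eta$ within distance $h_0$ of every positive multiple of $\pi/\beta$.

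Let $h\le h_0$, $mh\ge\pi/\beta$ and $x_0\ne0$. After each reception, the $m+1$ possible attempts of a persistent mechanism occur at successive sampling times. One of them therefore has $R\ge1+\eta$, and the network can deliver that one. Then $e^{\tau_k}|x(\tau_k)|\ge(1+\eta)^k|x_0|$, which violates (3). If the mechanism stops sending, (3) fails because $R$ is unbounded.

(b) Use $U=|\cdot|$ in (5) and $\mathcal N=|\cdot|$ in Proposition 1. This gives

$$C(\rho)=|\{t>0:\rho t\le g(\beta t+\psi)\}|,\qquad g(\vartheta)=\max\Big\{0,\ln\frac{\cos\psi}{|\cos\vartheta|}\Big\}.$$

For each phase $\vartheta$ modulo $\pi$, the number of such times $t$ differs from $\beta g(\vartheta)/(\pi\rho)$ by at most one. Thus $C(\rho)$ differs from the mean of $g/\rho$ by at most $\pi/\beta$. It is finite, and it is continuous by dominated convergence. As $\beta\to\infty$, we have $\psi\to0$, and the mean of $g$ tends to $\ln2$.

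(c) Let $F$ be $(0,0.22]$ with the intervals $|\beta t-j\pi|<\pi/6$, $j\ge1$, removed. We first show that $R\le1$ on $F$ for large $\beta$.

For $t\le\pi/(6\beta)$, log-concavity of the cosine gives $0<\cos(\beta t+\psi)/\cos\psi\le e^{-\beta t\tan\psi}$. Hence $R(t)^2\le e^{-2(1/\sigma-1)t}+O(t^2)\le1$, where the $O$-term is uniform in large $\beta$. On the rest of $F$,

$$R(t)^2\le e^{0.264}\big(\sinh^2(0.088)+\tfrac34\big)+o(1)<0.99 .$$

Moreover, for $\pi/(6\beta)\le t\le0.22$ and large $\beta$, (9) gives

$$\ln R(t)\le0.6t+0.08t^2-\ln\cos\psi\le0.63t, \tag{10}$$

because $\ln\cos\psi=O(\beta^{-2})$.

Let $N$ be the number of intervals of $F$. For $t\le0.22$ we have $|F\cap(0,t)|\ge2t/3$, so this set contains at least $2t/(3h)-N$ points of $h\mathbb N$. If nothing is received in $(\tau_k,\tau_k+t)$, each of these offsets has produced a lost packet. Therefore

$$2t/3-Nh\le mh. \tag{11}$$

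Suppose that $mh\le0.14$ and $Nh\le0.03\,\pi/(6\beta)$. For large $\beta$, (11) excludes $t=0.22$, so every hold is shorter than $0.22$. During a hold, either $t\le\pi/(6\beta)$ and $R(t)\le1$, or (10) and (11) give $\ln R(t)\le mh$. At receptions, $R\le1$ by the trigger rule. Hence $|x(t)|\le e^{mh-t}|x_0|$ for all $t$, which implies the claim. ∎

## VI. Conclusion

For Lipschitz loops with a ZOH and an exponential target rate, the loss tolerance at fast sampling is governed by the total measure of the safe hold times. Using separated safe intervals can enlarge the $\sigma$-MASP by an unbounded factor. For plants with a non-Hurwitz linearization, the measure nevertheless never exceeds $s^*/\rho$, the value approached by a single integrator.

The shift in Theorem 1(a) may be larger than $(m+1)h$, so for the original criterion (5) gives only an upper bound in general. The sharpness examples in Theorem 2 use $\sigma$ close to one. The best constant for each fixed $\sigma$, non-exponential rates, and the computation of $C(\rho)$ for general loops remain open.

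## Appendix

### A. Proof of Lemma 1

Write $\varphi=\varphi_\lambda$ and $z=1-\zeta\varphi$. The function $e^{2t}|z(t)|^2$ is real analytic, equals one at $t=0$, and tends to zero as $t\to-\infty$. We may therefore define $E$ by strict inequality without changing its measure. Assume that this set is nonempty.

*Step 1: normalization.* At $s=\inf E$ we have $|z(s)|=e^{-s}$. The function $z(s+t)/z(s)$ again has the form $1-\tilde\zeta\varphi(t)$, and its set is $E-s$. We may thus assume $\inf E=0$. Differentiation at zero then gives $\operatorname{Re}\zeta\ge1$. For $t\in E$ we have $\varphi(t)\ne0$, and

$$e^{-t}>|\varphi|\,|\zeta-1/\varphi|\ge|\varphi|\big(1-\operatorname{Re}(1/\varphi)\big)=|\varphi|-\cos\arg\varphi. \tag{12}$$

For real $\lambda$, this reads $\varphi(t)<1+e^{-t}$, which proves (a). It also proves (b) for real $\lambda\ge0$, since then $\varphi(t)\ge t$.

By conjugation, it remains to treat $\lambda=a+2i\beta$ with $a\ge0$ and $\beta>0$. Put

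$$P=\pi/\beta,\qquad\theta=\arctan\beta,\qquad b=\theta/\beta\in(0,1).$$

Note that $b$ increases with $P$.

*Step 2: early times.* Since $\sinh(at/2)\ge at/2$ and $t\ge|\sin\beta t|/\beta$,

$$|\varphi(t)|^2=e^{at}\,\frac{\sinh^2(at/2)+\sin^2\beta t}{(a/2)^2+\beta^2}\ge\frac{\sin^2\beta t}{\beta^2}.$$

For $0<t<P$, we also have

$$\operatorname{Im}(e^{-i\beta t}\varphi)=2e^{at/2}\!\int_0^{t/2}\!\sinh(ar)\sin(2\beta r)\,dr\ge0,$$

$$\operatorname{Im}(e^{-2i\beta t}\varphi)=-e^{at}\!\int_0^t\!e^{-ar}\sin(2\beta r)\,dr\le0.$$

Hence $\arg\varphi(t)\in[\beta t,2\beta t]$. For $t\le2P/3$, this implies $\cos\arg\varphi\le\cos\beta t$. By (12), every $t\in E\cap(0,2P/3]$ satisfies

$$e^{-t}>\frac{\sin\beta t}{\beta}-\cos\beta t=\frac{\sin(\beta t-\theta)}{\sin\theta}.$$

For $\theta\le\beta t\le\pi$, concavity of the sine shows that the right-hand side is at least $\min\{1,t/b-1\}$. Consequently,

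$$\frac{t}{1+e^{-t}}<b\qquad\text{on }E\cap(0,2P/3], \tag{13}$$

the case $\beta t\le\theta$ being immediate.

If $P\ge8/5$, then $E$ does not meet $[2P/3,3P/4]$. Indeed, on that interval $\cos\arg\varphi\le0$ and $|\varphi|\ge P/(\pi\sqrt2)>0.36>e^{-t}$, which contradicts (12).

*Step 3: late times.* Write $z=p+qe^{\lambda t}$ with $p=1+\zeta/\lambda$ and $q=-\zeta/\lambda$. For $X,Y\ge0$ we have $|X+Ye^{i\chi}|\ge(X+Y)|\cos(\chi/2)|$. Hence there is $t_*$ such that

$$|z(t)|\ge\big(|p|+|q|e^{at}\big)\,|\sin\beta(t-t_*)|.$$

The first factor is at least $|p+q|=1$. For $t\ge1/\beta$, it is at least $1/\sin\theta$. To see this, note that $|\zeta|\ge1$ and

$$|\lambda+\zeta|+|\zeta|\ge|\lambda+2\operatorname{Re}\zeta|\ge\sqrt{|\lambda|^2+4}.$$

With $\mu=2\beta/|\lambda|$ we have $a/|\lambda|=\sqrt{1-\mu^2}\ge1-\mu$, and so

$$|p|+|q|e^{at}\ge\frac{\sqrt{|\lambda|^2+4}+at}{|\lambda|}\ge\sqrt{1+\frac{\mu^2}{\beta^2}}+\frac{1-\mu}{\beta}\ge\sqrt{1+\frac1{\beta^2}}=\frac1{\sin\theta}.$$

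In each interval of length $P$, the set $\{|\sin\beta(t-t_*)|\le y\}$, $y\in[0,1]$, has measure $(2P/\pi)\arcsin y$. Sum over the intervals $[T+jP,T+(j+1)P]$, $j\ge0$, and use convexity of $\arcsin$. This gives

$$|E\cap[T,\infty)|\le\frac{2P}{\pi(1-e^{-P})}\arcsin(\ell e^{-T}), \tag{14}$$

where $\ell=1$ is always allowed, and $\ell=\sin\theta$ is allowed for $T\ge1/\beta$.

For $r\in\{2/3,3/4\}$, let $Q_r(P)$ be the right-hand side of (14) with $T=rP$ and $\ell=\sin\theta$. It is nonincreasing in $P$. Indeed, up to the factor $2/\pi$, it is the product of $Pe^{-rP}/(1-e^{-P})$, $\sin\theta$, and $(\arcsin y)/y$ at $y=e^{-rP}\sin\theta$, each of which is nonincreasing in $P$.

*Step 4: adding the parts.* We distinguish four ranges of $P$.

(i) Let $P\le4/3$. Then (14) with $\ell=1$ and $T=\frac12\ln2$ gives

$$|E|\le\frac{\ln2}2+\frac{P}{2(1-e^{-P})}<1.26.$$

(ii) Let $4/3\le P\le8/5$. Then $b<0.5602<0.81/(1+e^{-0.81})$. By (13),

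$$|E|\le0.81+Q_{2/3}(4/3)<0.81+0.45=1.26.$$

(iii) Let $8/5\le P\le2$. Then $b<0.6392<0.9/(1+e^{-0.9})$. By (13) and the gap found in Step 2,

$$|E|\le0.9+Q_{3/4}(8/5)<0.9+0.35=1.25.$$

(iv) Let $P\ge2$. The function $t-t/(1+e^{-t})=t/(1+e^t)$ has its maximum $s^*-1$ at $t=s^*$. By (13) and the gap, $|E|\le s^*-1+b+Q_{3/4}(P)$. It remains to show that $Q_{3/4}(P)\le1-b$.

Huygens' inequality $3\theta\le2\sin\theta+\tan\theta$ follows by integrating $3\le2\cos\theta+\sec^2\theta$. It gives $1-b\ge\frac23(1-\cos\theta)$.

For $y\le e^{-3/2}$ we have $\arcsin y\le1.01y$. The Taylor series gives $e^{3P/4}-e^{-P/4}\ge PG$, where $G=1+P/4+7P^2/96$. Therefore

$$Q_{3/4}(P)\le\frac{2.02\cos\theta}{PG}.$$

It now suffices that $1+3.03/(PG)\le\sec\theta=\sqrt{1+\pi^2/P^2}$, which is equivalent to

$$G\,(\pi^2G-6.06P)\ge3.03^2.$$

The quadratic in parentheses has minimum greater than $5.3$, and $G>1.79$ for $P\ge2$. The product thus exceeds $9.4>3.03^2$.

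In all four cases, $|E|\le s^*$. ∎

### B. Proof of Theorem 1

*Part (a).* Choose $\rho'>\rho$ with $H<C(\rho')$. Then there are $U$, $T$ and $\delta>0$ such that

$$|E^{\rho'}_{U,T}(x)\cap[\delta,T]|\ge H\qquad\text{for all }x\in\mathcal K_U.$$

Let $t$ belong to this set, and let $t'$ be the point of $h\mathbb N$ in $[t,t+h)$, where $h\le1$. By (4), there is a constant $L$ independent of $x$ and $h$ such that

$$U(\Phi(t',x))\le(e^{-\rho't}+Lh)\,U(x)\le e^{-\rho t'}U(x).$$

The last inequality holds for all $h$ below some $h_0$, because $e^{-\rho t}-e^{-\rho't}$ has a positive minimum on $[\delta,T]$.

Each $t'$ arises from a set of times $t$ of measure at most $h$. Hence at least $H/h\ge m+1$ sampling offsets in $(0,T+1]$ pass the test of Algorithm 1. By Assumption 2, $x(\tau_k)\in\mathcal K_U$ therefore implies

$$\tau_{k+1}-\tau_k\le T+1,\qquad U(x(\tau_{k+1}))\le e^{-\rho(\tau_{k+1}-\tau_k)}U(x(\tau_k)).$$

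In particular, $x(\tau_{k+1})\in\mathcal K_U$. Since $\mathcal X_c\subset\mathcal K_U$, induction and (4) show that the state and the held state are bounded by a fixed multiple of $e^{-\rho t}\|x_0\|$. This gives (3) for a shift independent of $h$ and $m$.

*Part (b).* Let $H,\delta>0$ satisfy $H+\delta<\limsup_{h\to0}h\,m^*(h,\Delta)$. Fix $\rho'\in(0,\rho)$ and put $\eta=\rho-\rho'$. We have to show that $C(\rho')\ge H$.

For arbitrarily small $h\le1$, there are $m$ with $(m+1)h\ge H+\delta$ and a mechanism that guarantees (3). Gronwall's inequality on $[0,\Delta]$ then gives

$$v(x(t))\le De^{-\rho t}v(x_0),\qquad t\ge0,\quad x_0\in\mathcal X_c, \tag{15}$$

with $D$ independent of $h$, $m$ and the loss pattern.

*Step 1: an operator.* For $\varepsilon\in(0,1)$ and $T\ge H+\delta$, define

$$(\mathcal BU)(x)=\max\Big\{\varepsilon U(x),\ \inf_I\,\sup_{t\in I}\,e^{\rho't}U(\Phi(t,x))\Big\}, \tag{16}$$

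where $I$ ranges over the measurable subsets of $[\delta,T+1]$ with $|I|\ge H$. By (4), $\mathcal B$ maps $\mathcal U$ into itself. It is monotone and commutes with multiplication by positive constants.

The choice $I=[\delta,\delta+H]$ gives $\mathcal Bv\le Lv$, with $L\ge1$ independent of $\varepsilon$ and $T$. Hence $U_j=\mathcal B^jv$ satisfies $U_j\le L^jv$. Choose first $N\in\mathbb N$, and then $\varepsilon$ and $T$, such that

$$De^{-\eta N\delta}\le\tfrac12,\qquad DL^N\max\{\varepsilon,e^{-\eta(T-H)}\}\le\tfrac12. \tag{17}$$

By (4), there is $L'$ such that each function $t\mapsto e^{\rho't}U_j(\Phi(t,x))$, $j<N$, has Lipschitz constant $L'v(x)$ on $[0,T+1]$.

*Step 2: $U_N\le v$ on $\mathcal X_c$.* Fix $x_0\in\mathcal X_c$ and one of the mechanisms above. We construct a loss pattern one reception at a time. Write

$$x_k=x(\tau_k),\qquad q_k=e^{\rho'\tau_k}U_{N-k}(x_k).$$

At a step $k<N$, suppose first that the maximum in (16) defining $U_{N-k}(x_k)$ is attained by its first entry. Then $q_k\le\varepsilon L^NDv(x_0)\le v(x_0)/2$, and we stop.

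Otherwise, consider the continuation in which the next $m$ packets are lost. There are two cases.

- *At most $m$ packets are sent in $(\tau_k,\tau_k+T]$.* Then the input is held throughout this interval. Taking $I=[T-H,T]$ and using (15) and (17) gives
$$q_k\le L^NDe^{-\eta(T-H)}v(x_0)\le v(x_0)/2,$$
and we stop.

- *At least $m+1$ packets are sent in that interval.* Of the first $m+1$, at least $m+1-\delta/h\ge H/h$ have an offset $t\ge\delta$ from $\tau_k$. By causality, any of them can be made the next received packet. Deliver the one that maximizes $e^{\rho't}U_{N-k-1}(\Phi(t,x_k))$. Let $I$ be the union of the intervals $[t,t+h)$ over these offsets. Then $|I|\ge H$, and (15) and (16) give
$$q_k\le q_{k+1}+L'Dh\,v(x_0).$$

If we never stop, then $\tau_N\ge N\delta$, and $q_N\le v(x_0)/2$ by (15) and (17). In every case,

$$U_N(x_0)=q_0\le\big(\tfrac12+NL'Dh\big)v(x_0).$$

Since $h$ can be arbitrarily small, the claim follows.

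*Step 3: the Lyapunov function.* Let $U=\min_{0\le j<N}U_j\in\mathcal U$. Monotonicity gives $\mathcal BU\le\min_{1\le j\le N}U_j$.

Let $x\in\mathcal K_U$. Then $U(x)\le\sqrt c$, because $U\le v$. If the minimum defining $U(x)$ is attained at some $j\ge1$, then $\mathcal BU(x)\le U(x)$. Otherwise $v(x)=U(x)\le\sqrt c$, so $x\in\mathcal X_c$, and Step 2 gives $\mathcal BU(x)\le U_N(x)\le v(x)=U(x)$.

By (16), for every $\xi>0$ the set

$$\{t\in[0,T+1]:e^{\rho't}U(\Phi(t,x))\le U(x)+\xi\}$$

therefore has measure at least $H$. Letting $\xi\to0$ gives $|E^{\rho'}_{U,T+1}(x)|\ge H$ for all $x\in\mathcal K_U$. Thus $C(\rho')\ge H$. ∎
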